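# Sharp Growth Limits for Metric-Error Feedback with Prescribed Performance of Unknown Higher-order Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much unknown nonlinearity can be tolerated by feedback of the metric error, which is a Hurwitz combination of the logarithmically transformed synchronization error and its derivatives. The agents are chains of $n$ integrators with known input gain, and a bounded leader reaches all of them through a fixed digraph. Apart from an arbitrary linear time-invariant part, the unknown dynamics may grow arbitrarily in position, subquadratically in velocity, and with exponent $1/(k-1)$ in the $k$th derivative, $2\le k\le n-1$. Then any positive gains achieve prescribed performance and uniform ultimate boundedness from every initial error inside the performance bounds, whatever its derivatives. No approximator is needed. Each exponent $1/(k-1)$ is sharp: above it, one smooth agent produces finite escape from an open set of initial states under every choice of design parameters. Consequently, this feedback handles all globally Lipschitz agents exactly when $n\le3$.

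## I. Introduction

Teams of autonomous vehicles often have to follow a leader using only the information supplied by their neighbors. For unknown higher-order agents on a digraph, Zhang and Lewis (2012) obtained ultimately bounded errors by neuro-adaptive control. Funnel control (Ilchmann, Ryan, & Sangwin, 2002) and prescribed performance control (Bechlioulis & Rovithakis, 2008) also keep the transient error between bounds selected by the designer.

For higher-order systems, such a design combines a barrier with a filter of derivatives. Most approximation-free designs place barriers on auxiliary errors that already contain the derivatives. Examples are Bechlioulis and Rovithakis (2017) and Min, Baldi, Yu, and Cao (2024) for networks, and Berger, Ilchmann, and Ryan (2021), Dennstädt (2025), and Gkesoulis, Verginis, Karras, and Bechlioulis (2026) for single systems. This approach can dispense with growth conditions. However, the auxiliary errors must start inside their own bounds, which therefore have to be fitted to the initial derivatives or be infinite at the starting time.

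On the other hand, Hashim, El-Ferik, and Lewis (2019), following Bechlioulis and Rovithakis (2008), transform the synchronization error first and filter it afterwards; see also Hashim (2019). Their *metric error* is defined for all values of the derivatives. They feed it back together with a neural term and a cancellation term, allow Lipschitz agents of any order, and simulate orders two and three. Their gain condition involves bounds on the state-dependent Jacobian of the transformation. Their analysis also treats a chain-rule remainder $\Delta$ as vanishing, although even for order two and constant bounds it equals $2\tanh(\varepsilon_i)\dot\varepsilon_i^2$, where $\varepsilon_i$ is the transformed error.

This suggests a question: *which unknown dynamics can the metric error control by itself, and does the order of the agents matter?* Theorem 1 gives a global guarantee with no gain condition, approximator or auxiliary performance bound. It requires subquadratic growth in velocity and growth exponent at most $1/(k-1)$ in the $k$th derivative, $k\ge2$. Theorem 2 shows that none of the latter exponents can be increased, whatever the gain. To the best of our knowledge, both results are new. They concern metric-error feedback, and do not cover the complete neuro-adaptive law.

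Several of the tools are classical: reduction to relative degree one by a Hurwitz polynomial, comparison and $\ell^1$ estimates for M-matrices, and boundary-layer correctors. The escape mechanism is a form of peaking (Sussmann & Kokotović, 1991). Growth obstructions for the different problem of output-feedback stabilization were found by Mazenc, Praly, and Dayawansa (1994). The main new tool is the sublinear estimate in Lemma 4.

Section II collects notation and graph facts, and Section III formulates the problem. Section IV proves the two theorems. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Mathematical Identities

The Euclidean norm is $|\cdot|$, the $\ell^1$ norm is $|\cdot|_1$, the vector of ones is $\mathbf 1$, and $\partial=d/dt$. A *window* is a compact time interval of length at most 2. The letter $C$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, may depend on the network, dynamics, leader and design parameters. Unless stated otherwise, they do not depend on the solution.

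### B. Basic graph theory

Consider $N$ followers with edge weights $a_{ij}\ge0$, Laplacian $L$, and pinning matrix $B=\operatorname{diag}\{b_i\}\ge0$. Throughout, every follower is reachable from the leader. Then $H=L+B$ is a nonsingular M-matrix (Qu, 2009), and so is $G=H\operatorname{diag}\{c_i\}$ for any $c_i>0$.

Such a matrix has nonpositive off-diagonal entries and a nonnegative inverse, and $PG+G^\top P$ is positive definite for some positive diagonal $P$ (Berman & Plemmons, 1994, Ch. 6). Thus $\nu=G^{-1}\mathbf 1$ and $\pi=G^{-\top}\mathbf 1$ are positive vectors. Define
$$\|v\|=\max_i|v_i|/\nu_i,\qquad |v|_\pi=\sum_i\pi_i|v_i|.$$

**Lemma 1.**

(a) There is a positive diagonal $P$ with $v^\top PG^{-1}v\ge|v|^2$ for all $v$.

(b) If $|v_i|/\nu_i=\|v\|$, then $\operatorname{sgn}(v_i)(Gv)_i\ge\|v\|$.

(c) If $\dot v=-GR(t)v+h$ with $R(t)$ positive diagonal, then $\partial|v|_\pi\le-|Rv|_1+|h|_\pi$ almost everywhere.

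**Proof.** For (a), use $PG^{-1}+G^{-\top}P=G^{-\top}(G^\top P+PG)G^{-1}$ and rescale $P$. For (b), the signs of the entries give $\operatorname{sgn}(v_i)(Gv)_i\ge\|v\|(G\nu)_i$. They also give $\partial|v_i|\le-\sum_jG_{ij}R_{jj}|v_j|+|h_i|$ almost everywhere. Summation with weights $\pi_i$ proves (c). ∎

## III. Problem Formulation in Prescribed Performance

Let $n\ge2$, and let the agents satisfy
$$x_i^{(n)}=f_i(t,X)+u_i,\qquad X=(x,\dot x,\dots,x^{(n-1)}),\quad x\in\mathbb R^N. \tag{1}$$
The unknown function $f$ is continuous and locally Lipschitz in $X$. The leader output $x_0\in C^n$ is bounded together with its first $n$ derivatives. The synchronization error is
$$e_i=\sum_ja_{ij}(x_i-x_j)+b_i(x_i-x_0),$$
that is, $e=H\xi$ with disagreement $\xi=x-x_0\mathbf 1$.

### A. Prescribed Performance

Let $\rho_i\in C^n$ be bounded together with its first $n$ derivatives, with $\inf\rho_i>0$. This includes the usual exponential performance functions. For constants $\underline\delta_i,\bar\delta_i>0$, the requirement is
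$$-\underline\delta_i\rho_i(t)<e_i(t)<\bar\delta_i\rho_i(t). \tag{2}$$
As in Hashim et al. (2019), the transformed error is
$$\varepsilon_i=\frac12\ln\frac{\underline\delta_i\rho_i+e_i}{\bar\delta_i\rho_i-e_i}.$$
Equivalently, $e_i=\rho_iF_i(\varepsilon_i)$, where $F_i(s)=\frac12(\bar\delta_i-\underline\delta_i)+\frac12(\bar\delta_i+\underline\delta_i)\tanh s$. Note that
$$|F_i^{(j)}(s)|\le CF_i'(s),\qquad F_i'(s)\asymp\exp(-2|s|),\qquad 1\le j\le n. \tag{3}$$
For monic Hurwitz polynomials $p_i$ of degree $n-1$, the metric error and the distributed control law are
$$\mathbf E_i=p_i(\partial)\varepsilon_i,\qquad u_i=-c_i\mathbf E_i,\qquad c_i>0. \tag{4}$$
This is a static feedback of $t,e_i,\dots,e_i^{(n-1)}$.

An initial state is *admissible* if (2) holds at $t=0$. It determines a maximal solution on an interval $[0,\omega)$, inside the region (2).

**Definition 1.** The law (4) achieves *global prescribed performance* if, for every admissible initial state, $\omega=\infty$ and $\varepsilon$, $X$, $u$ are bounded.

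**Definition 2.** The closed loop is *uniformly ultimately bounded* (UUB) if these signals eventually obey a bound independent of the initial state, after a time that is uniform on compact sets of admissible initial states.

Define
$$w_i=\rho_i\,\partial F_i(\varepsilon_i)=\dot e_i-\frac{\dot\rho_i}{\rho_i}e_i,\qquad r_i=\frac1{\rho_iF_i'(\varepsilon_i)}\ge\frac1C,\qquad R=\operatorname{diag}\{r_i\}.$$
The chain rule gives
$$r_iw_i^{(j-1)}=\varepsilon_i^{(j)}+\Pi_{ij},\qquad 1\le j\le n-1, \tag{5}$$
with $\Pi_{i1}=0$. For $j\ge2$, $\Pi_{ij}$ is a polynomial in $\dot\varepsilon_i,\dots,\varepsilon_i^{(j-1)}$, whose coefficients are bounded by (3). If $\varepsilon_i^{(l)}$ is given weight $l$, its monomials have weight at most $j$. The coefficient of $\dot\varepsilon_i^{\,j}$ is $F_i^{(j)}(\varepsilon_i)/F_i'(\varepsilon_i)$.

## IV. Growth Limits and Distributed Control in Prescribed Performance

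**Assumption 1.** The dynamics have the form $f=\sum_{k=0}^{n-1}\Theta_kx^{(k)}+\tilde f$, with constant matrices $\Theta_k$ and
$$|\tilde f(t,X)|\le K(|x|)\Big(1+|\dot x|^{\beta_1}+\sum_{k=2}^{n-1}|x^{(k)}|^{\beta_k}\Big).$$
Here $K$ is nondecreasing, $1\le\beta_1<2$, and $\beta_k>0$. None of these data is known to the controller.

### A. Reduction to First Order

Put $g=\tilde f+\sum_k\Theta_k\mathbf 1x_0^{(k)}-\mathbf 1x_0^{(n)}$.

**Lemma 2.** Along every solution there are $C^{n-1}$ signals $q,\eta$ such that
$$w=G(q-\varepsilon)+\eta,\qquad p_i(\partial)q_i=g_i/c_i, \tag{6}$$
and, for $0\le j\le n-1$,
$$|\eta^{(j)}|+|x^{(j)}|\le C\Big(1+\sum_{l\le j}|e^{(l)}|\Big)\le C\Big(1+\sum_{l<j}|w^{(l)}|\Big). \tag{7}$$
Moreover, at any instant and for any $a\ge1$,
$$|\varepsilon|\le a,\quad \max_{j\le n-2}|q^{(j)}|\le\exp(a)\quad\Longrightarrow\quad|X|+|u|\le\exp(Ca). \tag{8}$$

**Proof.** By (2), $|\xi|\le C$. Let the $\mathbb R^N$-valued signal $\zeta_i$ solve $p_i(\partial)\zeta_i=\xi$ with zero initial data. Since $p_i$ is Hurwitz, $|\zeta_i^{(j)}|\le C$ for $j\le n-1$. Define
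$$c_iq_i=c_i\varepsilon_i+\Big[\zeta_i^{(n)}-\sum_k\Theta_k\zeta_i^{(k)}\Big]_i. \tag{9}$$
Applying $p_i(\partial)$ and using (1) and (4) gives the second equation in (6).

The difference $\zeta_i^{(n)}-\dot\xi$ is a linear combination of $\dot\zeta_i,\dots,\zeta_i^{(n-1)}$. Hence $\dot e-G(q-\varepsilon)$ is a fixed linear function of the $\zeta_i^{(j)}$ with $j\le n-1$. Subtracting $\operatorname{diag}\{\dot\rho_i/\rho_i\}e$ from it defines $\eta$. Differentiating the equation for $\zeta_i$ and the definition of $w$ gives (7).

Under the hypothesis of (8), $r_i$ and $|w|$ are at most $\exp(Ca)$. Using (5) and the derivatives of (6) alternately gives bounds of the same form for $\dot\varepsilon,\dot w,\dots,w^{(n-2)},\varepsilon^{(n-1)}$. This proves (8). ∎

Let $Y=|\varepsilon|+\sum_{j\le n-2}|q^{(j)}|$. By (8), a solution continues as long as $Y$ stays bounded.

**Lemma 3.** There are $C_1\ge1$ and $\mu>0$ with the following property. If $\int_J|g|\le\Gamma$ for all windows $J\subset[s,t]$, then, for all such windows,
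$$Y(t)\le C_1\big(\exp(-\mu(t-s))Y(s)+\Gamma+1\big),\qquad\int_J|q^{(n-1)}|\le C_1\big(Y(s)+\Gamma+1\big).$$

**Proof.** The estimates for $q$ follow from the stable linear equation in (6). Since $\dot\varepsilon=Rw$, Lemma 1(b) gives $\partial\|\varepsilon\|\le-\mu\|\varepsilon\|$ almost everywhere on the set where $\|\varepsilon\|\ge C(1+|q|)$, for a small $\mu>0$. Comparison with a large multiple of $\exp(-\mu(t-s))Y(s)+\Gamma+1$ completes the proof. ∎

### B. A Sublinear Estimate

Pointwise, the derivatives of $w$ can be exponentially large in $Y$. The next lemma shows that suitable roots of them have *sublinear* integrals. Set
$$W_0=0,\qquad W_k=\max_{1\le j\le k}|w^{(j)}|^{1/j},\qquad\theta_k=1-\frac1{5\,k!}.$$
Call a time *$A$-good* if $|w|\le A^{3/4}$ and $W_{n-2}\le A$ at that time.

**Lemma 4.** There are constants $A_0,C$ with the following property. Let $A\ge A_0$, and let $J$ be a window whose left endpoint $t_0$ is $A$-good. Suppose that
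$$\sup_JY\le A,\qquad\int_J|q^{(n-1)}|\le A. \tag{10}$$
Then $\int_J|w|^2\le CA$ and $\int_JW_k\le CA^{\theta_k}$ for $0\le k\le n-2$.

**Proof.** All integrals are over $J$, and all constants are independent of $A$. By (6), $|w|\le CA$.

*Step 1: the velocity.* Lemma 1(a) and (6) give
$$|w|^2\le2w^\top P(q-\varepsilon)+C.$$
Since $F_i$ is bounded, integration by parts gives $\int w_iq_i=\int\rho_iq_i\,\partial F_i(\varepsilon_i)=O(A)$. Also $w_i\varepsilon_i=\rho_i\,\partial\Psi_i(\varepsilon_i)$, where $\Psi_i(s)=\int_0^s\sigma F_i'(\sigma)\,d\sigma$ is bounded. Hence $\int w_i\varepsilon_i=O(1)$, and $\int|w|^2\le CA$.

This settles $n=2$. From now on $n\ge3$, so that $|\dot q|\le A$ and $\int|\ddot q|\le2A$.

*Step 2: the region away from the boundary.* Let $U_i=\{t\in J:|\varepsilon_i|\le1+\ln A\}$. We claim that
$$\int_{U_i}|\dot q_i|\le CA^{4/5}. \tag{11}$$
By Step 1, the set where $|w|>A^{3/5}$ has measure at most $CA^{-1/5}$, so it contributes at most $CA^{4/5}$. On the rest of $U_i$, (6) gives $|q_i|\le Q:=CA^{3/5}$. Let $\operatorname{sat}$ denote truncation to $[-Q,Q]$. Integration by parts gives
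$$\int_{\{|q_i|\le Q\}}\dot q_i^2=\int\dot q_i\,\partial\operatorname{sat}(q_i)\le4QA.$$
The Cauchy–Schwarz inequality proves (11).

We now use induction on $k$, the case $k=0$ being trivial. Let $1\le k\le n-2$ and assume the estimate for $W_{k-1}$. Then $S=1+|w|+W_{k-1}$ satisfies $\int S\le CA^{\theta_{k-1}}$.

*Step 3: a local time scale.* For a constant $M\ge2$ to be fixed, define the Lipschitz function
$$\Lambda=\max\Big\{MA,\ \max_{1\le j<k}\|\varepsilon^{(j)}\|^{1/j}\Big\}.$$
For $k=1$ this means $\Lambda=MA$. Induction on $j$ in (6) and (7) gives, with constants independent of $M$,
$$|\eta^{(j)}|\le CA\Lambda^{j-1},\qquad|w^{(j)}|\le C\Lambda^j,\qquad1\le j<k. \tag{12}$$

Where $\Lambda>MA$, choose $i,j$ with $|\varepsilon_i^{(j)}|/\nu_i=\Lambda^j$. Once $M$ is fixed large enough, Lemma 1(b) gives
$$\operatorname{sgn}(\varepsilon_i^{(j)})\,w_i^{(j)}\le-\Lambda^j+CA\Lambda^{j-1}\le-\tfrac12\Lambda^j.$$
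This has two consequences at such times. First, $\Lambda\le2W_{k-1}$. Second, in $\varepsilon_i^{(j+1)}=r_iw_i^{(j)}-\Pi_{i,j+1}$ the first term decreases $|\varepsilon_i^{(j)}|$, and the second is $O(\Lambda^{j+1})$. Therefore $\dot\Lambda\le C\Lambda^2$ wherever $\Lambda$ is differentiable.

It follows that $\Lambda\le MA+2W_{k-1}$ and $\dot\Lambda/\Lambda\le CW_{k-1}$ almost everywhere on $J$. Since $t_0$ is $A$-good, $\Lambda(t_0)=MA$, which is the least possible value. The total decrease of $\ln\Lambda$ is therefore at most its total increase. Hence
$$\int\Lambda\le CA,\qquad\int\frac{|\dot\Lambda|}{\Lambda}\le CA^{\theta_{k-1}}. \tag{13}$$

*Step 4: a corrector.* Choose a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le2$, equal to $0$ for $|s|\le\ln A$ and to $1$ for $|s|\ge1+\ln A$. Put
$$\alpha_i=\rho_i\,\chi(\varepsilon_i)F_i^{(k)}(\varepsilon_i)\,\dot q_i^{\,k},\qquad v=w^{(k-1)}-\alpha.$$
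We claim that
$$r_iv_i=\varepsilon_i^{(k)}-q_i^{(k)}+\big(1-\chi(\varepsilon_i)\big)\frac{F_i^{(k)}(\varepsilon_i)}{F_i'(\varepsilon_i)}\,\dot q_i^{\,k}+O(S\Lambda^{k-1}). \tag{14}$$
For $k=1$ this is an identity with no remainder.

Let $k\ge2$. By (12), $S\le C\Lambda$. So (6) and (7) give $|\varepsilon^{(j)}-q^{(j)}|\le CS\Lambda^{j-1}$ for $1\le j<k$. Also $|q^{(j)}|\le A\le\Lambda^{j-1}$ for $2\le j\le k$. Every monomial of $\Pi_{ik}$ other than $\dot\varepsilon_i^{\,k}$ has weight less than $k$ or contains some $\varepsilon_i^{(j)}$ with $2\le j<k$. In both cases it is $O(S\Lambda^{k-1})$. The same bound holds for $\dot\varepsilon_i^{\,k}-\dot q_i^{\,k}$ and for $q_i^{(k)}$. Thus (5) implies (14).

Substitute (14) into the $k$th derivative of (6), noting that $\eta^{(k)}=O(S\Lambda^{k-1})$. Together with (11), this gives
$$w^{(k)}=-GRv+h,\qquad\int\Lambda^{1-k}|h|\le CA^{\theta_{k-1}}. \tag{15}$$
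On the support of $\chi$, the derivatives of $F_i$ are $O(A^{-2})$ by (3). Hence
$$|\alpha|\le CA^{k-2},\qquad|\dot\alpha|\le CA^{k-2}\big(1+|\dot\varepsilon|+|\ddot q|\big).$$
Since $|\dot\varepsilon|\le C(A+|\dot w|)$ by (6), we obtain
$$\int\Lambda^{1-k}|\dot\alpha|\le C+\frac CA\int|\dot w|. \tag{16}$$

*Step 5: the weighted estimate.* Apply Lemma 1(c) to $\dot v=-GRv+h-\dot\alpha$:
$$\partial\big(\Lambda^{1-k}|v|_\pi\big)+\Lambda^{1-k}|Rv|_1\le\Lambda^{1-k}|h-\dot\alpha|_\pi+(k-1)\frac{|\dot\Lambda|}{\Lambda}\Lambda^{1-k}|v|_\pi.$$
For $k=1$, the last term vanishes and $|v(t_0)|\le CA^{3/4}$. For $k\ge2$, (12) gives $\Lambda^{1-k}|v|\le C$ throughout $J$. Integrating and using (13), (15) and (16), we find
$$\int\Lambda^{1-k}|w^{(k)}|\le CA^{\theta_{k-1}}+\frac CA\int|\dot w|.$$
For $k=1$, the last term is absorbed on the left when $A_0$ is large. For $k\ge2$, it is bounded by the induction hypothesis. Finally, Hölder's inequality gives
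$$\int|w^{(k)}|^{1/k}\le\Big(\int\Lambda^{1-k}|w^{(k)}|\Big)^{1/k}\Big(\int\Lambda\Big)^{1-1/k}\le CA^{1-(1-\theta_{k-1})/k}=CA^{\theta_k}.$$
Since $\theta_{k-1}\le\theta_k$, the induction is complete. ∎

### C. Prescribed Performance for Arbitrary Gains

**Theorem 1.** Consider the network (1) under Assumption 1, with
$$\beta_k\le\frac1{k-1},\qquad2\le k\le n-1. \tag{17}$$
For all gains $c_i>0$ and all monic Hurwitz polynomials $p_i$ of degree $n-1$, the law (4) achieves global prescribed performance, and the closed loop is UUB.

**Proof.** By (2), $|x|\le C$. By (7) and (17),
$$|g|\le C\big(1+|w|^{\beta_1}+W_{n-2}\big).$$
Thus every window covered by Lemma 4 satisfies $\int_J|g|\le CA^\theta$, where $\theta=\max\{\beta_1/2,\theta_{n-2}\}<1$.

Let $A\ge A_*$, where $A_*$ is a sufficiently large constant. Suppose that
$$s\text{ is }A\text{-good}\quad\text{and}\quad Y(s)\le A/(4C_1). \tag{18}$$
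Assume that (10) holds for all windows in $[s,T]$, as it does for $T$ close to $s$. In a window covered by Lemma 4, the times that are not $(A/2)$-good have measure at most $C(A^{-1/2}+A^{\theta-1})<1$. Starting from $s$, we can therefore select successive $(A/2)$-good times, with gaps between 1 and 2, until we are within distance 2 of $T$.

Applying Lemma 4 at these times gives $\int_J|g|\le CA^\theta$ for every window $J\subset[s,T]$. By Lemma 3, both quantities in (10) are then at most $A/4+CA^\theta\le A/2$. By continuity, (10) persists on all of $[s,\omega)$. Hence $\omega=\infty$, and all signals are bounded by (8). Condition (18) holds at $s=0$ for large $A$, so global prescribed performance follows.

For the ultimate bound, fix $T_0$ with $\exp(-\mu T_0)\le1/(4C_1)$. Lemma 3 gives $Y(t)\le A/(8C_1)$ for $t\ge s+T_0$. The interval $[s+T_0,s+T_0+2]$ contains an $(A/2)$-good time, and at that time (18) holds with $A/2$ in place of $A$.

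Repeating this argument gives $Y\le2A_*$ after a time $O(\ln A)$. By (9), the initial $A$ can be chosen uniformly on compact sets of admissible states. Together with (8), this proves UUB. ∎

### D. Sharpness of the Exponents

Consider one follower with $b_1=1$ and $x_0\equiv0$, so that $e=x$. Let
$$e^{(n)}=\phi(e^{(k)})+d+u, \tag{19}$$
where $d$ is a constant disturbance.

**Theorem 2.** Let $2\le k\le n-1$, $\beta>1/(k-1)$ and $\kappa>0$. There is a $C^\infty$ function $\phi$ with $|\phi(s)|\le\kappa|s|^\beta$, and also $|\phi'|\le\kappa$ if $k\ge3$, that has the following properties. For every choice of $c,p,\rho,\underline\delta,\bar\delta$ in (2) and (4), and every $T>0$:

(i) with $d=0$, a nonempty open set of admissible initial states has $\omega\le T$;

(ii) for each compact set of admissible initial states, there is a constant $d$ for which all of them have $\omega\le T$.

In both cases $u$ is unbounded, and $\limsup\varepsilon=+\infty$ and $\liminf\varepsilon=-\infty$ as $t\uparrow\omega$.

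**Proof.** The function $\phi$ is built so that the peak of $e^{(k)}$ at one boundary drives the error to the other boundary at a much higher speed.

*Step 1: the nonlinearity.* Fix $1<\gamma<\min\{2,(k-1)\beta\}$. Starting from a large $\lambda_1$, define
$$v_m=\lambda_m^{(\gamma-1)/n},\qquad\lambda_{m+1}=\exp\sqrt{v_m},\qquad\ell_m=\lambda_{m-1}^2=(\ln\lambda_m)^{4n/(\gamma-1)}.$$
Take a smooth $\psi:\mathbb R\to[0,1]$ supported in $[1,4]$ and equal to 1 on $[2,3]$. Put
$$\phi_m(s)=\lambda_m^\gamma\,\psi\big(|s|/\lambda_m^{k-1}\big),\qquad\phi=\sum_{m\ge1}(-1)^m\phi_m.$$
For large $\lambda_1$ we have $\lambda_{m+1}\ge5\lambda_m$, so the supports are disjoint. Then $|\phi(s)|\le|s|^{\gamma/(k-1)}$, and $\phi$ vanishes for $|s|\le\lambda_1^{k-1}$. Also $|\phi_m'|\le\lambda_m^{\gamma-k+1}\max|\psi'|$. The stated bounds on $\phi$ follow by increasing $\lambda_1$. This construction does not involve the design parameters.

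*Step 2: the induction statement.* Put $z=cq$. By (6),
$$w=z-c\varepsilon+\eta,\qquad p(\partial)z=\phi(e^{(k)})+d. \tag{20}$$
Let $\mathcal K$ be the impulse response of $1/p$. Since $n\ge3$, we may reduce $T\le1$ so that $\mathcal K$ is increasing and $t^{n-2}/2\le\mathcal K(t)\le2t$ on $[0,T]$. Only times in $[0,T]$ are considered below.

Fix a compact set $\Sigma$ of admissible states, enlarged if necessary to have nonempty interior. Let $|\varepsilon(0)|\le\varepsilon_M$ on $\Sigma$, and let $m_0$ be a large even integer. Constants may depend on $\Sigma$, but not on $m_0$ or $m$.

- In case (i), translate $\Sigma$ by $\lambda_{m_0}^{\gamma-1}$ in the coordinate $e^{(n-1)}$, and set $z_*=\lambda_{m_0}^{\gamma-1}\mathcal K$.
- In case (ii), take $d=\lambda_{m_0}^\gamma$, and set $z_*=d\int_0^t\mathcal K$.

Define
$$z_m(t)=\int_0^t\mathcal K(t-s)\,\phi_m(e^{(k)}(s))\,ds,$$
with $z_*$ added when $m=m_0$. By (9), the translation in case (i) changes only $z^{(n-2)}(0)$ among the initial data of $z$, and by the same amount. Hence
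$$z=z_h+\sum_m(-1)^mz_m,$$
where $z_h$ and its first $n-2$ derivatives are $O(1)$. Each $z_m$ is nonnegative and nondecreasing, with $|z_m^{(j)}|\le C\lambda_m^2$ for $j\le n-2$. The terms of index less than $m$, and their first $n-2$ derivatives, sum to $O(\ell_m)$.

We construct times $t_{m_0}=0$ and $t_m<t_{m+1}\le t_m+C/v_m$ such that

(a) the solution exists and $|e^{(k)}|\le3\lambda_m^{k-1}$ on $[0,t_m]$;

(b) $-\ell_m\le(-1)^m\varepsilon(t_m)\le\varepsilon_M$;

(c) $z_m(t)\ge v_m$ for $t\ge t_m+1/v_m$, as long as the solution exists.

For large $m_0$ we have $C\sum_{m\ge m_0}1/v_m<T$, so the construction stays within $[0,T]$. Properties (a)–(c) hold at $m_0$ by the choice of initial states and of $z_*$.

Assume that they hold at $m$. Changing signs and exchanging $\underline\delta$ and $\bar\delta$ if necessary, we may suppose that $z_m$ enters $z$ with a plus sign. Write $\lambda,v,\ell,\lambda_+$ for $\lambda_m,v_m,\ell_m,\lambda_{m+1}$. We shall use that $\ln\lambda\ll\ell\ll\sqrt v=\ln\lambda_+$ for large $m$.

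*Step 3: crossing to the upper boundary.* After $t_m$, as long as $\varepsilon\le\ell$ and $|e^{(k)}|\le\lambda_+$, all $z_j$ with $j>m$ vanish. Thus
$$w=z_m-c\varepsilon+O(\ell).$$
In particular $\dot\varepsilon>0$ whenever $\varepsilon\le-C\ell$, so $|\varepsilon|\le C\ell$. By (8), $|X|\le\exp(C\ell)<\lambda_+$. This phase can therefore end only when $\varepsilon=\ell$.

By (c), $w\ge v/2$ after time $t_m+1/v$. Since $w=\rho\,\partial F(\varepsilon)$ and $F$ is bounded, $\varepsilon$ reaches $\ell$ at a time $\tau\le t_m+C/v$. During $[t_m,\tau]$, the value $F(\varepsilon)$ increases by at least $F(\varepsilon_M+1)-F(\varepsilon_M)$. Hence $w\ge v/C$ somewhere in this interval. Monotonicity of $z_m$ now gives $z_m(\tau)\ge v/C$.

*Step 4: the boundary layer.* Set
$$y=\bar\delta\rho-e,\qquad V=-\dot y,\qquad\Omega=V/y,\qquad I(t)=\int_0^t\phi_{m+1}(e^{(k)}).$$
Then $V=w+O(1)$, and
$$\varepsilon=-\tfrac12\ln y+\tfrac12\ln\big((\underline\delta+\bar\delta)\rho-y\big). \tag{21}$$
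In particular $y(\tau)\asymp\exp(-2\ell)$, so $1/\lambda_+<y(\tau)\le\lambda^{-3}$. Follow the solution from $\tau$ until one of the inequalities
$$|e^{(k)}|<3\lambda_+^{k-1},\qquad y>1/\lambda_+,\qquad z_{m+1}<1,\qquad yI<1 \tag{22}$$
first becomes an equality. During this phase $\varepsilon\le\sqrt v$, so (20) gives $V>0$. Thus $y$ decreases, $\varepsilon\ge\ell-C$, and
$$V=z_m+O(\sqrt v),\qquad\frac vC\le V\le C\lambda^2\le\frac1y,\qquad|z^{(j)}|\le\frac Cy\quad(j\le n-2). \tag{23}$$
The solution continues throughout the phase by (8), and the phase lasts at most $C/v$.

We claim that, for $1\le j\le k-1$,
$$e^{(j+1)}=-\frac{c\,(j-1)!}2\,\Omega^j\big(1+O(1/V)\big). \tag{24}$$
Suppose this holds for smaller indices. For $2\le l\le j$ we then have $|y^{(l)}|\le C\Omega^{l-1}$, so $|y^{(l)}|/y\le C\Omega^l/V$.

Differentiate (21) $j$ times. The term containing only $\dot y/y$ is $\frac12(j-1)!\,\Omega^j$. Every other term from the first logarithm contains some $y^{(l)}/y$ with $l\ge2$, and is $O(\Omega^j/V)$. The second logarithm has its argument bounded away from zero. Since $\Omega\ge V^2$, it also contributes $O(\Omega^j/V)$. Finally, (20), (7) and (23) give
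$$e^{(j+1)}=-c\varepsilon^{(j)}+O\big(1/y+V+\Omega^{j-1}\big)=-c\varepsilon^{(j)}+O(\Omega^j/V).$$
This proves (24).

Taking $j=k-1$ gives $\Omega\le C\lambda_+$. Hence $y\ge v/(C\lambda_+)$, and the second inequality in (22) remains strict.

If $\phi_{m+1}(e^{(k)})\ne0$ at some time, then $\Omega\ge\lambda_+/C$ at that time. From then on, both $y$ and the remaining duration of the phase are at most $C\lambda^2/\lambda_+$. Using $\mathcal K(t)\le2t$ and $\gamma<2$, we obtain
$$z_{m+1}+yI\le C\lambda^4\lambda_+^{\gamma-2}<1.$$
Therefore the phase ends at a time $t_{m+1}$ at which $|e^{(k)}|=3\lambda_+^{k-1}$. This proves (a) at $m+1$. Property (b) follows from
$$\ell-C\le\varepsilon(t_{m+1})\le\ln\lambda_+\le\ell_{m+1}. \tag{25}$$

*Step 5: the next impulse.* Let $s$ be the last time before $t_{m+1}$ at which $|e^{(k)}|=2\lambda_+^{k-1}$. On $[s,t_{m+1}]$, the signal $z_m$ changes by at most $C\lambda^4/\lambda_+$. By (23), $V$ is constant there up to a factor $1+o(1)$ as $m\to\infty$. So (24) gives
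$$\frac{y(s)}{y(t_{m+1})}=\Big(\frac32\Big)^{1/(k-1)}+o(1),\qquad t_{m+1}-s\ge\frac1{C\,\Omega(t_{m+1})}\ge\frac1{C\lambda_+}.$$
On this interval $\phi_{m+1}(e^{(k)})=\lambda_+^\gamma$. Thus $I(t_{m+1})\ge\lambda_+^{\gamma-1}/C=v_{m+1}^n/C$. For $t\ge t_{m+1}+1/v_{m+1}$,
$$z_{m+1}(t)\ge\mathcal K(1/v_{m+1})\,I(t_{m+1})\ge v_{m+1}^2/C\ge v_{m+1}.$$
This proves (c) and completes the induction.

By (25), the values $\varepsilon(t_m)$ diverge with alternating signs. Hence $\omega=\lim t_m\le T$. If $u=-c\,p(\partial)\varepsilon$ were bounded, then $\varepsilon$ would be bounded on $[0,\omega)$. So $u$ is unbounded. ∎

**Corollary 1.** Consider all networks described in Sections II and III, with any choice of design parameters.

(a) For $1\le\beta_1<2$, the law (4) achieves global prescribed performance for all such networks satisfying Assumption 1 if and only if (17) holds.

(b) It does so for all such networks with $f$ globally Lipschitz in $X$, uniformly in $t$, and $f(t,0)$ bounded, if and only if $n\le3$.

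**Proof.** Part (a) combines the two theorems. In (b), Lipschitz dynamics satisfy Assumption 1 with all $\beta_k=1$, which meets (17) when $n\le3$. For $n\ge4$, apply Theorem 2 with $k=3$ and $\beta=1$. ∎

**Remark 1.** Theorem 1 covers multi-input multi-output agents with known invertible input matrices. After inverting these matrices, treat each output channel as a node in a separate copy of the graph. The coupling between channels is allowed by (1).

**Remark 2.** Both proofs remain valid if a continuous signal with a fixed bound is added to $u$. An example is a neural term with bounded activations and projected weights. The signal is absorbed into $g$ in Theorem 1, and into $z_h$ in Theorem 2, where $m_0$ then depends on the bound.

## V. Analytical Examples

**Problem 1.** Consider the third-order agents
$$\dddot x_i=K_i|\ddot x_i|+(1-x_i^2)\dot x_i+x_i^3+\sin t+u_i.$$
They satisfy Assumption 1 at the critical exponent $\beta_2=1$. Theorem 1 applies however large the unknown $K_i$ are, and however small the gains are.

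The second-order multi-input example of Hashim et al. (2019) grows at most linearly in velocity, with coefficients bounded in terms of position. By Remark 1, it needs neither the neural term nor the cancellation term to achieve prescribed performance.

**Problem 2.** Consider the fourth-order agents
$$x_i^{(4)}=K_i\dddot x_i+K_i'\big(1+\dddot x_i^{\,2}\big)^{1/4}+u_i.$$
Theorem 1 applies for all real $K_i,K_i'$, since $\beta_3=1/2$.

In contrast, Theorem 2 provides a smooth $\phi$ with $|\phi(s)|\le10^{-3}|s|^{0.51}$ and $|\phi'|\le10^{-3}$ for which $x^{(4)}=\phi(\dddot x)+u$ has escaping solutions under every gain. With a sufficiently large, suitably chosen constant disturbance, escape occurs even from perfect initial synchronization.

## VI. Conclusion

For the logarithmic transformation and subquadratic growth in velocity, metric-error feedback tolerates nonlinear growth in the $k$th derivative, $k\ge2$, exactly up to the exponent $1/(k-1)$. At or below these exponents, any positive gains give global prescribed performance on every digraph rooted at the leader. Above any one of them, a single agent defeats every tuning. Three is therefore the largest order at which a Lipschitz assumption suffices. The velocity exponent is not claimed to be optimal. Other error transformations, and the complete neuro-adaptive law with its cancellation term and unprojected weights, remain to be studied.
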